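# How Different Can a Network and Its Transpose Be for Flows Over Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the equilibrium latency of a network reveals about the latency of its transpose in the Koch–Skutella model with one source, one sink and constant supply. Macko, Larson and Steskal found that Braess's paradox may occur in only one of the two directions. We show that over a long finite horizon the two directions are essentially independent. Any two nonnegative continuous curves that start from a common minimum are, up to an arbitrarily small error and a common stretching of time, the latency curves of a series-parallel instance and of its transpose. We also prove limits on the asymmetry. On series-parallel networks with $n$ nodes, the maximum latencies over all time in the two directions differ by a factor of at most $n-1$, and Braess's ratio is at most $n-1$. Both bounds are tight. Finally, an inequality for general networks shows that the stretching of time cannot be avoided.

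## 1 Introduction

In static selfish routing, the direction of travel does not matter. If all links of a network are reversed and the source is exchanged with the sink, a Wardrop equilibrium turns into a Wardrop equilibrium of the same cost. The resulting network is called the *transpose*.

Queues destroy this symmetry. In the model of Koch and Skutella [9], which builds on Vickrey's bottleneck [13], traffic enters an empty network at a constant rate, and every particle chooses a quickest route. The equilibrium latency is then a function of the departure time, which we call the *latency curve*. Equilibria exist [6], and all equilibria of an instance have the same latency curve [12].

Macko, Larson and Steskal [11] studied Braess's paradox [3] in this model. They gave instances on series-parallel networks $M_n$ with $n$ nodes whose maximum latency drops by a factor close to $n-1$ when one link is removed, while the transposed instances show no paradox. Their conjectured characterization of the networks that admit the paradox was recently proved by Chen, Deng and Wang [5]. Earlier, Akamatsu [1] had observed a difference between a saturated one-to-many network and its reverse.

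These examples suggest a question that, to our knowledge, has not been asked. *Which pairs of latency curves belong to an instance and its transpose?* There are reasons to expect a close relation. Both curves start from the free flow distance between the terminals and never fall below it. Moreover, Cominetti, Correa and Olver [7] showed that if the supply does not exceed the network capacity, the equilibrium reaches a steady state that solves a linear program. This program is symmetric under transposition, so generically the two curves also end at the same value.

We will prove that, over a long finite horizon, the condition at the start is the only one. Any two nonnegative continuous curves that start from a common minimum can be approximated simultaneously, once time is stretched sufficiently. This holds for series-parallel networks with supply below capacity. For example, one direction may go through any prescribed finite sequence of jams and recoveries while the other stays arbitrarily close to free flow. The closest earlier constructions are those of [7], where chains of small gadgets produce large pulses of outflow and exponentially many phases. We also chain gadgets, and our main one is the network $M_n$ of [11]. We know of no earlier description of the attainable curves even for one direction.

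For Braess's ratio, [11] gives the lower bound $n-1$ and asks for an upper bound. The bound on waiting times in [7] depends on the capacities. For an atomic model, queues are known to stay bounded on series-parallel networks [4]. We will prove a bound on the latency of series-parallel networks with sufficient capacity that involves only transit times. It shows that, among series-parallel networks, $M_n$ is extremal both for Braess's ratio and for the ratio between the two directions.

Section 2 fixes the model, and Section 3 proves the upper bound for series-parallel networks. Section 4 introduces the networks used in our construction, and Section 5 characterizes the pairs of latency curves. Section 6 shows that the two directions do constrain each other when the horizon is fixed.

## 2 The Model

An instance $\mathcal A=(G,c,\tau,s,t,d)$ consists of a directed multigraph $G$, link capacities $c_e>0$, free flow transit times $\tau_e\ge0$, a source $s$, a sink $t$ and a supply $d>0$. Throughout, every node lies on an $s$-$t$ path, and no directed cycle has zero transit time. The transpose $\mathcal A^\top$ has all links reversed, $s$ and $t$ exchanged, and the same $c$, $\tau$ and $d$.

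From time $0$ on, flow enters the empty network at $s$ at rate $d$. On a link $e$, it passes a FIFO queue served at rate $c_e$ and then travels for time $\tau_e$. In a *Nash flow*, all particles use quickest paths.

Let the label $\ell_v(\theta)$ be the earliest time at which a particle departing at time $\theta$ can reach $v$. For $e=vw$, let $x_e(\theta)$ be the amount of flow that has entered $e$ by time $\ell_v(\theta)$. We use the following known properties of Nash flows [6, 9]. The functions $\ell_v$ and $x_e$ are nondecreasing and locally absolutely continuous. We have $\ell_s(\theta)=\theta$ and $x_e(0)=0$, and $\ell_v(0)$ is the free flow distance from $s$ to $v$. For almost every $\theta$, the vector $x'(\theta)$ is a static $s$-$t$ flow of value $d$, and every link $e=vw$ satisfies

$$x_e'\le c_e\ell_w', \tag{1}$$
$$x_e'=0\quad\text{if }\ell_w-\ell_v<\tau_e, \tag{2}$$
$$x_e'=c_e\ell_w'\quad\text{if }\ell_w-\ell_v>\tau_e. \tag{3}$$

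The *latency curve* is $\lambda_{\mathcal A}(\theta)=\ell_t(\theta)-\theta$. We write $SC_\Theta(\mathcal A)$ for its maximum on $[0,\Theta]$, and $SC(\mathcal A)$ for its supremum on $[0,\infty)$. The latter is the social cost of [11]. When it is positive and finite, *Braess's ratio* of $\mathcal A$ is the maximum of $SC(\mathcal A)/SC(\mathcal B)$ over the restrictions $\mathcal B$ of $\mathcal A$ to subgraphs.

All statements about derivatives are meant almost everywhere. We use two facts about absolutely continuous functions without further mention. Two functions have equal derivatives on the set where they agree. A function that starts nonpositive, and has a nonpositive derivative wherever it is positive, stays nonpositive.

A static flow is *feasible* if it respects the capacities. Such flows can be reversed, so the next lemma passes information from one direction to the other.

**Lemma 1.** *Let $\Theta>0$ and $C=SC_\Theta(\mathcal A)$. Then $G$ carries a feasible static flow of value $d\Theta/(\Theta+C)$ along paths of free flow transit time at most $C$.*

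*Proof.* Take $x(\Theta)/(\Theta+C)$. For $\theta\le\Theta$, condition (2) shows that $x'(\theta)$ has no cycles, and that it decomposes into paths of transit time at most $\lambda_{\mathcal A}(\theta)\le C$. Every node $w$ on these paths has $\ell_w(\theta)\le\Theta+C$. Integrating (1) gives $x_e(\Theta)\le c_e(\Theta+C)$. ∎

## 3 Upper Bound for Series-Parallel Networks

In this section we show that every part of a series-parallel network serves its traffic at least as well as a single link with suitable parameters. The idea resembles the rate-latency guarantees of network calculus [10]. The new issue is that, in a parallel composition, the traffic is divided selfishly.

Fix a Nash flow, and fix a way of building $G$ from links by series and parallel compositions. We call the subnetworks that occur in it *components*.

Labels may decrease along an unused link, so we first correct them. Put $\bar\ell_s=\ell_s$ and $\bar\ell_t=\ell_t$. Going down the decomposition, whenever a component with terminals $u,w$ is split in series at $v$, put $\bar\ell_v=\min\{\ell_v,\bar\ell_w\}$.

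**Lemma 2.**

- (a) *Every component with terminals $u,w$ satisfies $\bar\ell_u=\min\{\ell_u,\bar\ell_w\}$.*
- (b) *For a link $e=vw$, we have $\bar\ell_w=\ell_w$ whenever $\ell_w-\ell_v>\tau_e$.*
- (c) *For a link $e=vw$, we have $x_e'=c_e\bar\ell_w'$ whenever $\bar\ell_w-\bar\ell_v>\tau_e$.*

*Proof.* Part (a) holds for $G$ and is inherited in parallel splits. In a series split at $v$, it holds for the second part by definition. Every $s$-$v$ path passes through $u$, so $\ell_u\le\ell_v$. Hence $\min\{\ell_u,\bar\ell_v\}=\min\{\ell_u,\bar\ell_w\}=\bar\ell_u$, which is (a) for the first part.

For (b), note that $\bar\ell_w$ is the minimum of $\ell_w$ and the labels of some nodes that lie on all $w$-$t$ paths. Suppose that at time $\theta_1$ we have both $\ell_w>\ell_v+\tau_e$ and $\ell_w>\ell_u$ for such a node $u$. The first inequality fails at time $0$, so there is a last time $\theta_0<\theta_1$ at which one of the two fails.

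On $(\theta_0,\theta_1)$ we have $x_e'=0$, since otherwise (2) would give a $w$-$t$ path with nondecreasing labels. By (3), $\ell_w$ is constant on $[\theta_0,\theta_1]$. As $\ell_v$ and $\ell_u$ are nondecreasing, both inequalities hold at $\theta_0$, a contradiction.

In (c), part (a) gives $\bar\ell_v=\ell_v$. Thus $\ell_w-\ell_v>\tau_e$, and we apply (b) and (3). ∎

For a component $N$ with terminals $u,w$, let $x_N$ be the sum of $x_e$ over the links of $N$ that leave $u$. For $r>0$ and $S,K\ge0$, we say that $N$ *offers* $(r,S,K)$ if there is a locally absolutely continuous function $p$ such that

$$\bar\ell_w\le p\le\bar\ell_w+K,\qquad p(0)\le\bar\ell_u(0)+S,\qquad rp'\le x_N'\ \text{ wherever }p>\bar\ell_u+S .$$

One may think of $p$ as a pessimistic exit time. Once it is more than $S$ after the entry time, the component works at rate at least $r$.

**Lemma 3.**

- (a) *A link $e$ offers $(r,\tau_e,0)$ for every $0<r\le c_e$.*
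- (b) *If $N_i$ offers $(r,S_i,K_i)$ for $i=1,2$, then $N_1$ followed by $N_2$ offers*
$$(r,\ S_1+S_2,\ \max\{K_1+S_2,K_2\}).$$
- (c) *A parallel composition offers whatever one of its parts offers. If its parts offer $(r_i,S_i,K_i)$ for $i=1,2$, then it also offers*
$$(r_1+r_2,\ \max\{S_1+K_2,S_2+K_1\},\ \max\{K_1,K_2\}).$$
- (d) *Let $N$, with terminals $u,w$, offer $(r,S,K)$. If $q\ge\bar\ell_u$ is locally absolutely continuous and $rq'\ge x_N'$, then $\bar\ell_w\le q+S$.*

*Proof.* (a) For $e=uw$, take $p=\bar\ell_w$. The initial condition follows from Lemma 2(a) and $\ell_w(0)\le\ell_u(0)+\tau_e$. The rate condition follows from Lemma 2(c).

(b) Let $v$ be the middle node, and take $p=\max\{p_1+S_2,p_2\}$. The bounds on $p$ follow from $\bar\ell_v\le\bar\ell_w$. The initial condition follows from $p_2(0)\le\bar\ell_v(0)+S_2\le p_1(0)+S_2$.

Now suppose that $p>\bar\ell_u+S_1+S_2$. If $p=p_1+S_2$, then $p_1>\bar\ell_u+S_1$. Otherwise $p=p_2>p_1+S_2\ge\bar\ell_v+S_2$. In both cases $rp'\le x_N'$, because $x_N=x_{N_1}=x_{N_2}$.

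(c) The first claim holds because $x_N'\ge x_{N_i}'$. For the second, take $p=(r_1p_1+r_2p_2)/(r_1+r_2)$. The bounds on $p$ and the initial condition are immediate. Since $p_2\le\bar\ell_w+K_2\le p_1+K_2$, we have $p\le p_1+K_2$, and symmetrically $p\le p_2+K_1$. So if $p$ exceeds $\bar\ell_u+\max\{S_1+K_2,S_2+K_1\}$, then $p_i>\bar\ell_u+S_i$ for both $i$. Adding the two rate conditions finishes this case.

(d) The function $p-q-S$ starts nonpositive and has a nonpositive derivative wherever it is positive. ∎

Observe that $\max\{S,K\}$ is subadditive under both composition rules.

**Theorem 4 (Latency of series-parallel networks).** *Let $\mathcal A$ be an instance on a series-parallel network with $n$ nodes, and let $f$ be a feasible static flow of value $r\in(0,d]$. Let $T$ be the maximum, and $\Sigma$ the sum, of the transit times of the links used by $f$. Then for all $\theta\ge0$,*

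$$\lambda_{\mathcal A}(\theta)\le\min\{(n-1)T,\ \Sigma\}+(d/r-1)\,\theta .$$

*Proof.* We show by induction that every component with $k$ nodes that carries an amount $r_N>0$ of $f$ offers $(r_N,S,K)$ with $S\le(k-1)T$ and $K\le(k-2)T$. For links, this is Lemma 3(a). For compositions, it follows from Lemma 3(b) and (c), since $k=k_1+k_2-1$ in series and $k=k_1+k_2-2$ in parallel. A parallel part that carries no flow of $f$ is ignored.

By subadditivity, the resulting offer of $G$ also has $S\le\Sigma$. Now apply Lemma 3(d) with $q(\theta)=d\theta/r$. ∎

**Corollary 5 (Asymmetry and Braess's ratio).** *Let $\mathcal A$ be an instance on a series-parallel network with $n$ nodes. Let $\mathcal B$ be its transpose or its restriction to a subgraph. Then*

$$SC(\mathcal A)\le(n-1)\,SC(\mathcal B),\qquad SC_\Theta(\mathcal A)\le n\,SC_\Theta(\mathcal B)\quad\text{for all }\Theta>0 .$$

*For both kinds of $\mathcal B$, the factor $n-1$ is best possible.*

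*Proof.* Apply Lemma 1 to $\mathcal B$, and reverse the resulting flow if necessary. Theorem 4 gives $\lambda_{\mathcal A}(\theta)\le(n-1+\theta/\Theta)\,SC_\Theta(\mathcal B)$. Letting $\Theta\to\infty$ proves the first inequality, and taking $\theta\le\Theta$ proves the second.

Tightness is trivial for $n=2$. For $n\ge3$ and $\varepsilon>0$, Sections 3 and 4 of [11] give an instance on $M_n$ of cost more than $(1-\varepsilon)(n-1)T$ whose transpose, and one of whose restrictions, have cost $T$. ∎

## 4 Networks Close to Saturation

We now prepare the construction of prescribed curves. Our networks consist of a main path, whose capacities are very close to the supply, and of thin bypasses. Their queues change slowly, and in the limit they obey a simple system of inequalities.

A *corridor* has nodes $0,\dots,m$ and *main links* $1,\dots,m$. Link $i$ leads from $i-1$ to $i$ and has a *deficit* $a_i\in\mathbb R$. There are also finitely many *bypasses*. Each leads from some node to a later one and *spans* the main links between them. Any two spans are nested or disjoint. A bypass is either a *gate*, with width $b>0$ and threshold $T>0$, or a *ramp*, with slope $\kappa>0$ and range $R>0$.

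For small $\eta>0$, a corridor $\mathcal C$ defines a series-parallel network $\mathcal C_\eta$:

- Main link $i$ has capacity $1-\eta a_i$ and transit time $0$.
- A gate is one link of capacity $\eta b$ and transit time $T$.
- A ramp consists of $k=\lceil1/\eta\rceil$ parallel links of capacity $\eta\kappa R/k$, with transit times $R/k,2R/k,\dots,R$.

We denote slow time by $z$ and derivatives in $z$ by dots. A *run* of $\mathcal C$ on an interval $[0,X]$ consists of Lipschitz functions $\pi_0\le\pi_1\le\dots\le\pi_m$ that vanish at $0$, together with a measurable function $\beta$ for every bypass, subject to two conditions.

First, let $U=\pi_j-\pi_i$ for a bypass from $i$ to $j$. For a gate we require $0\le\beta\le b$, with $\beta=0$ where $U<T$ and $\beta=b$ where $U>T$. For a ramp we require $\beta=\kappa\min\{U,R\}$.

Second, let $V_i$ be $a_i$ minus the sum of $\beta$ over the bypasses that span link $i$. We require

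$$\dot\pi_i\ge V_i,\qquad\text{with equality where }\pi_i>\pi_{i-1}. \tag{4}$$

We call $\varphi=\pi_0$ the *input* and $\psi=\pi_m$ the *output*. Condition (4) implies

$$\dot\pi_i=V_k\ \text{ for the largest }k\le i\text{ with }\pi_k>\pi_{k-1},\qquad \dot\pi_i=\dot\varphi\ \text{ if there is no such }k. \tag{5}$$

In particular, the Lipschitz constant of an output is bounded in terms of the corridor and the Lipschitz constant of the input. In a series composition, the output of one corridor is the input of the next. We never need runs to be unique.

**Lemma 6.** *Fix a corridor $\mathcal C$ and $\delta>0$. Consider a Nash flow with supply $d=1/(1+\eta\delta)$ on $\mathcal C_\eta$ followed in series by any series-parallel network. Put $\Theta=1/\eta+\delta$ and*

$$\pi_i^\eta(z)=\ell_i(z\Theta)-z/\eta .$$

*Every sequence $\eta\to0$ has a subsequence along which $\pi^\eta$ converges uniformly on $[0,1]$ to a run with input $\delta z$.*

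*Proof.* Clearly $\pi_0^\eta(z)=\delta z$ and $\pi_i^\eta(0)=0$. By induction, $\bar\ell_i=\ell_i$ along the main path. Indeed, if $\ell_i>\ell_{i-1}$, this is Lemma 2(b), and otherwise $\ell_i\le\ell_{i-1}=\bar\ell_{i-1}\le\bar\ell_i\le\ell_i$. Hence $\ell_0\le\dots\le\ell_m$ by Lemma 2(a).

By (3), either $\ell_i'=\ell_{i-1}'$ or $\ell_i'\le d/(1-\eta a_i)$. Thus $\ell_i'\le1+O(\eta)$, where all constants depend only on $\mathcal C$ and $\delta$. Write the total of $x_e'$ over the links of a bypass as $\eta d\beta^\eta$. By (1), $\beta^\eta=O(1)$.

Link $i$ and the bypasses that span it together carry the whole supply. Since $\ell_i'/d=1+\eta\dot\pi_i^\eta$, conditions (1) and (3) give

$$(1-\eta a_i)(1+\eta\dot\pi_i^\eta)\ge1-\eta\sum\beta^\eta,$$

where the sum is over these bypasses, with equality where $\pi_i^\eta>\pi_{i-1}^\eta$. So $\dot\pi_i^\eta=O(1)$, and (4) holds up to $O(\eta)$. Now $\ell_i'=1+O(\eta)$, so by (1)–(3) the conditions on the bypasses also hold up to $O(\eta)$.

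Choose a subsequence along which the $\pi_i^\eta$ converge uniformly and the $\beta^\eta$ converge weakly in $L^2$. The derivatives $\dot\pi_i^\eta$ then converge weakly too, so the unconditional relations pass to the limit. Each conditional relation is required on a set defined by a strict inequality between the limit functions. On any compact subset of this set, the same strict inequality holds for small $\eta$. Hence the conditional relations pass to the limit as well. ∎

We assemble corridors by series composition from three basic pieces and one further operation.

A *plain link* is a main link with deficit $0$ and no bypass. By (4), its output is the running maximum of its input.

A *delay line* is a chain of main links with deficit $0$, each spanned by a ramp of its own.

The *amplifier* $\mathrm{Amp}(m,T,\sigma)$, for $m\ge2$ and $T,\sigma>0$, is a version of the network $M_{m+1}$ of [11] with a little spare capacity. Put

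$$B_i=\sigma m^{m+1-i}\quad(1\le i\le m),\qquad B_{m+1}=0,\qquad b_i=B_i-B_{i+1}.$$

Gate $i$ leads from node $i-1$ to node $m$ and has width $b_i$ and threshold $T$. The deficits are $a_i=b_1+\dots+b_i-\sigma$.

The *carrier* $\mathrm{Car}(\mathcal C,b,R)$ is obtained by putting a plain link before $\mathcal C$, adding $b$ to the deficits of all main links including the new one, and spanning them all by a gate of width $b$ and threshold $R$.

In a run of a carrier, let $Y(z)=\int_0^z(b-\beta)$, where $\beta$ belongs to the new gate. Then

$$0\le\dot Y\le b,\qquad \dot Y=b\ \text{ where }\psi<\varphi+R,\qquad\dot Y=0\ \text{ where }\psi>\varphi+R. \tag{6}$$

Subtracting $Y$ from all $\pi_i$ gives a run of the plain link followed by $\mathcal C$, with input $\varphi-Y$. While this input stays nonpositive, the plain link has output zero. Therefore,

$$\text{if }Y\ge\varphi\text{ on }[0,X],\text{ then }\psi=Y+\zeta\text{ there, where }\zeta\text{ is an output of }\mathcal C\text{ for the zero input.} \tag{7}$$

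The next lemma describes the amplifier. Part (c) is the mechanism behind the lower bound of [11]. The other parts allow us to set it off a second time.

**Lemma 7.** *Every run of $\mathrm{Amp}(m,T,\sigma)$ has the following properties.*

- (a) *$\dot\psi\le B_1$ wherever $\psi>\varphi$.*
- (b) *$\psi(z)\le mT+\max_{y\le z}\big(\varphi(y)-\sigma(z-y)\big)$.*
- (c) *If $\psi(z_0)=\varphi(z_0)$, then $\psi(z_0+T/B_m)\ge\varphi(z_0)+(m-2)T$, provided the run lasts that long.*
- (d) *On an interval where $\varphi$ is constant, $\psi$ first increases for a time between $0$ and $T/\sigma$. It then falls with slope $-\sigma$ until it equals $\varphi+T$, and stays there.*

*Proof.* Let $D_i=b_i-\beta_i$ and $U_i=\pi_m-\pi_{i-1}$. Then $V_i=-\sigma+D_1+\dots+D_i$, so

$$-\sigma\le V_1\le\dots\le V_m\le B_1 .$$

Together with (5), this gives (a).

(b) Let $i\ge2$. Where $\pi_i-\pi_{i-1}>T$, we have $D_i=0$ and $\dot\pi_i=V_{i-1}\le\dot\pi_{i-1}$. Hence $\pi_i-\pi_{i-1}\le T$ at all times. The maximum in (b) is a Lipschitz function $\hat\varphi\ge\varphi$ with slope at least $-\sigma$. Where $\pi_1>\hat\varphi+T$, we have $\dot\pi_1=-\sigma$. Hence $\pi_1\le\hat\varphi+T$, and (b) follows.

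(c) All $U_i$ vanish at $z_0$. For $i\ge2$, wherever $U_i>0$, conditions (4) and (5) give $\dot U_i\le V_m-V_{i-1}\le B_i$. So $D_i=b_i$ for a time $T/B_i\le T/B_m$ after $z_0$. Integrating $\dot\psi\ge V_m$, we see that $\psi$ gains at least

$$\sum_{i=2}^m\frac{b_iT}{B_i}-\frac{\sigma T}{B_m}=(m-1)\Big(1-\frac1m\Big)T\ge(m-2)T .$$

(d) By (5), $\dot\pi_{m-1}\le\max\{0,V_{m-1}\}\le V_{m-1}+\sigma$. Where $U_m<T$, we have $\dot\psi\ge V_{m-1}+B_m>0$, and so $\dot U_m\ge B_m-\sigma\ge\sigma$. We saw in (b) that $U_m\le T$. Thus $U_m$ reaches $T$ within time $T/\sigma$ and stays there.

From then on, $\psi=\pi_{m-1}+T$. If $\pi_{m-1}>\varphi$, let $k\le m-1$ be the largest index with $\pi_k>\pi_{k-1}$. Then $U_1,\dots,U_k>T$, so $\dot\pi_{m-1}=V_k=-\sigma$. ∎

The *weight* of an assembled corridor is the sum of $T$ over its amplifiers and of $R$ over its carriers. Each amplifier is counted once, however large $m$ is. The weight bounds the latency in the reverse direction.

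**Lemma 8.** *Let $\mathcal C$ be an assembled corridor of weight $W$, and let $\eta$ be small. Then $\mathcal C_\eta$ carries a feasible static flow of value $1$ along paths of transit time at most $W$. If the transpose of $\mathcal C_\eta$ is a component of a series-parallel network, decomposed as it was assembled, then it offers $(1,S,K)$ with $S,K\le W$.*

*Proof.* Fill all gates, leave the ramps empty, and send the rest along the main links. This is feasible because each deficit is at most the total width of the gates that span its link. A path uses at most one gate of each amplifier, which proves the first claim.

Apply Lemma 3 with the rates of this flow, and record only the pairs $(S,K)$. Main links and delay lines have $(0,0)$, and a gate has $(T,0)$. A transposed amplifier is built from one main link by alternately adding a gate in parallel and appending a main link *at the end*. Both steps keep $K=0$ and $S\le T$. The subadditivity of $\max\{S,K\}$ finishes the proof. ∎

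## 5 Necessary and Sufficient Condition for a Pair of Latency Curves

We build a prescribed curve out of many small steps. The main difficulty is to make a step happen late, although the network and the supply never change.

We store a short burst of traffic in a delay line. When the burst comes out, it sets off an amplifier that has long been at rest. A second amplifier in between converts the burst into a signal that the last one can respond to. The result is a spike that is much higher than the weight of the corridor.

**Lemma 9.** *For all $z^*,\varepsilon,\mu,\xi>0$, there is an assembled corridor of weight at most $\mu$ such that every output $\zeta$ for the zero input, on any interval $[0,X]$, satisfies:*

- (a) *$\zeta\le\varepsilon+\mu$ everywhere;*
- (b) *$\zeta\le\mu$ outside the windows $[0,\xi]$ and $[z^*-\xi,z^*+\xi]$;*
- (c) *$\zeta\ge\varepsilon-\mu$ somewhere in the second window, provided $X\ge z^*+\xi$.*

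*Proof.* We first work in convenient units and rescale at the end. Let $H=10^6$ and $m\ge2$. Put

$$\sigma=\frac1{12Hm^m},\qquad\omega=11H+1+\frac{m+12}\sigma,$$

and let $\Delta\ge\omega$. We build the corridor in five stages, with outputs $\psi_1,\dots,\psi_5$. Assertions about times after $X$ are to be ignored.

*Stage 1: a burst.* Take $\mathrm{Amp}(4,H,3H)$. By Lemma 7(b)–(d), $\psi_1$ increases until a time $z_1\le1/3$ to a value $P\in[2H,4H]$. It then falls with slope $-3H$ to the value $H$, during an interval $I\subseteq[0,2]$, and stays there.

*Stage 2: a delay.* Append a delay line with $k$ links, whose ramps have slope $\kappa=k/\Delta$ and range $4H$. In this line all $V_i\le0$. By (5), its functions $\pi_i$ equal $\psi_1$ until $z_1$ and are nonincreasing afterwards. In particular, they lie in $[0,4H]$. After $z_1$, condition (4) therefore reads

$$\dot\pi_i=\kappa(\pi_{i-1}-\pi_i).$$

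This also holds where $\pi_i=\pi_{i-1}$, since there $0=V_i\le\dot\pi_i\le0$.

Let $Z$ be a sum of $k$ independent exponential random variables of rate $\kappa$. Solving the linear system gives

$$\dot\psi_2(z)=-3H\Pr[z-Z\in I]\qquad(z\ge z_1).$$

The variable $Z$ has mean $\Delta$ and variance $\Delta^2/k$; this is Erlang's classical approximation of a fixed delay. Choose $k$ so that $\Pr[|Z-\Delta|>1]\le1/(6H)$, and let $J=[\Delta-1,\Delta+3]$. Then $\dot\psi_2\ge-1/2$ outside $J$, while $\psi_2$ falls by at least $H-1$ during $J$.

*Stage 3: a dip.* Enclose the first two stages in a carrier with $b=1$ and $R=5H$. The input is zero, so $\psi_3=Y+\psi_2$ by (7). Until $z_1$ we have $\psi_3<5H$, and afterwards $\psi_2$ does not increase. So (6) gives $\psi_3\le5H$ at all times. It also gives $\dot\psi_3\le1$ after $z_1$, and $\dot\psi_3\ge1/2$ outside $J$ wherever $\psi_3<5H$.

Consequently, $\psi_3=5H$ on $[10H,\Delta-1]$, and $\psi_3(\Delta+3)\le4H+5$. After $\Delta+3$, the function $\psi_3$ climbs with slope in $[1/2,1]$. It regains $5H$ at a time $z_2$ with

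$$H-5\le z_2-(\Delta+3)\le10H,$$

and stays there.

*Stage 4: a small rise.* Append $\mathrm{Amp}(4,4,2^{-10})$, for which $B_1=1/4$. By Lemma 7(b), $\psi_4\le5H+16$. By Lemma 7(d), $\psi_4$ settles within time $2^{14}$ whenever $\psi_3$ stays at $5H$. Hence $\psi_4=5H+4$ on $[11H,\Delta-1]$ and from $\Delta+11H$ on.

We claim that $\psi_4(z_2)=\psi_3(z_2)$. Apply Lemma 7(b) at $z=z_2-64$, where $\psi_3(z)\ge5H-64$. Times $y\le\Delta+3$ contribute at most $5H-2^{-10}(H-69)<5H-64$ to the maximum. Later times contribute at most $\psi_3(z)$. So $\psi_4(z)-\psi_3(z)\le16$. By Lemma 7(a), this gap shrinks on $[z,z_2]$ at rate at least $1/4$ while it is positive, which proves the claim.

By Lemma 7(c), $\psi_4(z_3)\ge5H+8$ at the time $z_3=z_2+2^{10}\le\Delta+11H$.

*Stage 5: the spike.* Append $\mathrm{Amp}(m,1,\sigma)$, for which $B_1=1/(12H)$. By Lemma 7(b), $\psi_5\le5H+16+m$. By Lemma 7(d), $\psi_5=5H+5$ on $[\omega-1,\Delta-1]$ and from $\Delta+\omega$ on.

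If $\psi_5>\psi_4$ held throughout $[\Delta-1,z_3]$, then Lemma 7(a) would give $\psi_5(z_3)\le5H+6<\psi_4(z_3)$, which is impossible. So the two functions meet in this interval. By Lemma 7(c), $\psi_5\ge m-2$ at some time in $[\Delta-1,\Delta+\omega]$.

*Rescaling.* The corridor has weight $6H+5\le7H$. For $\alpha,\rho>0$, multiply all thresholds and ranges by $\alpha$, all deficits and widths by $\alpha\rho$, and all slopes by $\rho$. The runs of the new corridor are exactly the functions $\alpha\pi(\rho z)$, where $\pi$ is a run of the old one. The weight is multiplied by $\alpha$.

Take $\alpha=\varepsilon/m$, with $m$ so large that $7H\alpha\le\mu$. This fixes $\omega$. Then take $\Delta=\rho z^*$, with $\rho$ so large that $\Delta\ge\omega$ and $\omega/\rho\le\xi$. ∎

In a chain of such corridors, the input is not zero. A carrier shields the delay line from the input, and a plain link then turns the spike into a lasting step.

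**Lemma 10.** *For all $z^*\in(0,1)$ and $\varepsilon,\gamma,\Lambda>0$, there is an assembled corridor of weight at most $\gamma$, ending in a plain link, with the following property. For every nondecreasing $\Lambda$-Lipschitz input $\varphi$ on $[0,1]$, every output $\psi$ is nondecreasing and satisfies:*

- (a) *$\psi(z)\le\max\{\varphi(z),\varepsilon\}+\gamma$ for $z<z^*-\gamma$;*
- (b) *$\psi(z)\le\max\{\varphi(z),\varphi(z^*)+\varepsilon\}+\gamma$ for all $z$;*
- (c) *$\psi(z)\ge\varphi(z^*)+\varepsilon-\gamma$ for $z\ge z^*+\gamma$.*

*Proof.* Let $\mu=\gamma/4$, choose $0<\xi\le\gamma$ with $4\Lambda\xi<\mu$, and take $\mathcal C$ from Lemma 9. By (5), its outputs for the zero input have a common Lipschitz constant $\Lambda'$. Put $b=\Lambda+\Lambda'+1$, and let $\chi$ be an output of $\mathrm{Car}(\mathcal C,b,2\mu)$.

We claim that $Y>\varphi$ on $(0,1]$. By (6), we have $Y(z)=bz>\varphi(z)$ until $\chi-\varphi$ first reaches $2\mu$, say at time $z_1$. If this never happens, the claim holds. Otherwise, suppose that $X>z_1$ is the first positive time with $Y(X)=\varphi(X)$.

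By (7), $\chi=Y+\zeta$ on $[0,X]$. By the choice of $b$, the function $\chi-\varphi$ increases wherever it is below $2\mu$. Hence $Y-\varphi\ge2\mu-\zeta$ on $[z_1,X]$, and so $Y-\varphi\ge\mu$ at all points of this interval outside the two windows. The same bound holds at $z_1$, because there $Y-\varphi\ge\Lambda'z_1\ge\zeta$.

The windows have total length at most $3\xi$, so $Y-\varphi\ge\mu$ at some point of $[X-4\xi,X]$. As $Y$ is nondecreasing, $Y(X)-\varphi(X)\ge\mu-4\Lambda\xi>0$. This contradiction proves the claim.

Thus (7) applies on $[0,1]$. Moreover, $Y\le\varphi+2\mu$, since $\dot Y=0\le\dot\varphi$ wherever this inequality fails. Therefore,

$$\varphi+\zeta\le\chi\le\varphi+\zeta+2\mu .$$

Outside the windows, $\chi\le\varphi+3\mu$. In the first window, $\chi\le\varepsilon+4\mu$. In the second window, $\chi\le\varphi(z^*)+\varepsilon+4\mu$. If $z^*+\gamma\le1$, then also $\chi\ge\varphi(z^*)+\varepsilon-2\mu$ somewhere in the second window.

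Append a plain link. Its output is the running maximum of $\chi$, which satisfies (a)–(c). The total weight is at most $3\mu$. ∎

Steps only go up. The latency, however, is the output minus the input $\delta z$, so it falls between the steps.

**Lemma 11.** *Let $g:[0,1]\to[0,\infty)$ have $g(0)=0$ and a Lipschitz constant smaller than $\delta$. For every $\varepsilon>0$, there is an assembled corridor of weight at most $\varepsilon$, ending in a plain link, such that every output $\psi$ on $[0,1]$ for the input $\delta z$ satisfies $|\psi(z)-\delta z-g(z)|\le3\varepsilon$.*

*Proof.* The function $\Gamma(z)=g(z)+\delta z$ is strictly increasing and $2\delta$-Lipschitz. We may assume that $\varepsilon<\Gamma(1)$. Let $\nu$ be the largest integer with $\nu\varepsilon<\Gamma(1)$, and define $z_k$ by $\Gamma(z_k)=k\varepsilon$ for $0\le k\le\nu$. Put $\gamma=\min\{\varepsilon/\nu,\varepsilon/(2\delta)\}$, so that $z_k\ge z_{k-1}+\gamma$.

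Compose $\nu$ corridors from Lemma 10 in series. The $k$-th has $z^*=z_k$, and its $\Lambda$ is a Lipschitz constant for all inputs it can receive from its predecessors. Let $\varphi_0(z)=\delta z$, and let $\varphi_1\le\dots\le\varphi_\nu$ be the successive outputs.

By Lemma 10(c) and induction, $\varphi_k(z)\ge k(\varepsilon-\gamma)$ for $z\ge z_k+\gamma$. Given $z$, take the largest $k$ with $z_k+\gamma\le z$, or $k=0$ if there is none. Then $\Gamma(z)\le(k+2)\varepsilon$, and so $\varphi_\nu(z)\ge\Gamma(z)-3\varepsilon$.

For the upper bound, we prove by induction that

$$\varphi_k(z)\le\max\{\delta z,(k+1)\varepsilon\}+k\gamma\qquad\text{and}\qquad\varphi_k(z)\le\Gamma(z)+2\varepsilon+k\gamma .$$

Both hold for $k=0$. As $\delta z_k\le k\varepsilon$, the first bound for $k-1$ gives $\varphi_{k-1}(z_k)\le k\varepsilon+(k-1)\gamma$. Lemma 10(b) then gives

$$\varphi_k\le\max\{\varphi_{k-1}+\gamma,\ (k+1)\varepsilon+k\gamma\}.$$

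This proves the first bound. It also proves the second for $z\ge z_k-\gamma$, where $(k+1)\varepsilon\le\Gamma(z)+2\varepsilon$. For smaller $z$, the second bound follows from Lemma 10(a). Hence $\varphi_\nu\le\Gamma+3\varepsilon$. ∎

We now have a network that draws a given curve in one direction and causes almost no delay in the other. Two such networks, placed back to back, give the main result.

**Theorem 12 (Independence of the two directions).** *For continuous functions $g,h:[0,1]\to[0,\infty)$, the following statements are equivalent:*

- (i) *There is a number $L$ with $g(0)=h(0)=L$ and $g,h\ge L$.*
- (ii) *For every $\varepsilon>0$, there are $\Theta>0$ and an instance $\mathcal A$ such that, for all $z\in[0,1]$,*

$$|\lambda_{\mathcal A}(z\Theta)-g(z)|\le\varepsilon\qquad\text{and}\qquad|\lambda_{\mathcal A^\top}(z\Theta)-h(z)|\le\varepsilon .$$

*If they hold, then for each $\varepsilon$ every sufficiently large $\Theta$ works in (ii). The network can be chosen series-parallel, with a number of nodes independent of $\Theta$, and with a feasible static flow of value greater than the supply along paths of transit time at most $L+\varepsilon$.*

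*Proof.* Both latency curves of an instance start from the free flow distance between the terminals and never fall below it. Letting $\varepsilon\to0$, we see that (ii) implies (i).

Assume (i). It suffices to obtain all bounds with $6\varepsilon$ in place of $\varepsilon$. Approximate $g-L$ and $h-L$ within $\varepsilon$ by nonnegative piecewise linear functions $g_0$ and $h_0$ that vanish at $0$. Choose $\delta$ larger than their Lipschitz constants, and let $\mathcal F$ and $\mathcal F'$ be their corridors from Lemma 11.

For large $\Theta$, put $\eta=1/(\Theta-\delta)$. The network of $\mathcal A$ is the series composition of three parts: $\mathcal F_\eta$, one link of capacity $1$ and transit time $L$, and the transpose of $\mathcal F'_\eta$. The supply is $d=1/(1+\eta\delta)<1$. The number of nodes does not depend on $\eta$, and Lemma 8 provides the required static flow.

The instance $\mathcal A^\top$ has the same form with $\mathcal F$ and $\mathcal F'$ exchanged, so we only need to treat $\mathcal A$. Let $u$ be the last node of $\mathcal F_\eta$. For all sufficiently small $\eta$,

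$$|\ell_u(z\Theta)-z\Theta-g_0(z)|\le4\varepsilon\qquad(0\le z\le1).$$

Otherwise, Lemma 6 would produce a run that contradicts Lemma 11.

The last link of $\mathcal F_\eta$ has capacity $1$ and carries the whole supply, so $\ell_u'\ge d$ by (1). By Lemmas 8 and 3, the component from $u$ to $t$ offers $(1,S,K)$ with $S\le L+\varepsilon$. Lemma 3(d), with $q=\ell_u$, gives $\ell_t\le\ell_u+L+\varepsilon$. Clearly also $\ell_t\ge\ell_u+L$. Hence $|\lambda_{\mathcal A}(z\Theta)-g(z)|\le6\varepsilon$. ∎

The static flow in the theorem shows that almost all of the delay above $L$ is caused by selfish route choice. With coordination, the traffic could travel in either direction without queues and in time at most $L+\varepsilon$.

## 6 Bound on Asymmetry for a Fixed Horizon

By Corollary 5, very different curves require many nodes in a series-parallel network. In this section we show that no number of nodes, and no other topology, makes the two directions independent over a horizon fixed in advance.

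The proof follows the total queue volume, which appears in the potential function of [7]. We bound its growth by a logarithmic estimate of the kind used for the price of anarchy in [2, 8].

**Theorem 13 (Asymmetry over a fixed horizon).** *Let $\mathcal A$ be any instance and let $\Theta>0$. Put $C=SC_\Theta(\mathcal A)$ and $C'=SC_\Theta(\mathcal A^\top)$. Then*

$$C\le C'+(\Theta+C')\ln(1+C/\Theta).$$

*In particular, if $\Theta\ge C$, then $C^2\le12\,\Theta\,C'$.*

*Proof.* Let

$$Q=\sum_{e=vw}c_e\max\{0,\ell_w-\ell_v-\tau_e\},$$

so that $Q(0)=0$. A link with $x_e'=0$ contributes at most $0$ to $Q'$, by (3).

Consider a link with $x_e'>0$. By (1) and flow conservation, $\ell_v'$ and $\ell_w'$ are positive, and by (2), $\ell_w-\ell_v\ge\tau_e$. In the case of equality, the link contributes $0=x_e'\ln(\ell_w'/\ell_v')$. Otherwise, by (3), it contributes

$$x_e'(1-\ell_v'/\ell_w')\le x_e'\ln(\ell_w'/\ell_v').$$

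Summing and using flow conservation, we get $Q'\le d\ln\ell_t'$. By Jensen's inequality, for $0<\theta\le\Theta$,

$$Q(\theta)\le d\theta\ln(1+C/\theta)\le d\Theta\ln(1+C/\Theta).$$

Apply Lemma 1 to $\mathcal A^\top$ and reverse the flow. We obtain a feasible flow $f$ in $G$ of value $r=d\Theta/(\Theta+C')$ along paths of transit time at most $C'$. Thus

$$Q(\theta)\ge\sum_{e=vw}f_e\big(\ell_w(\theta)-\ell_v(\theta)-\tau_e\big)\ge r\big(\lambda_{\mathcal A}(\theta)-C'\big).$$

Comparing the two bounds at a time when $\lambda_{\mathcal A}(\theta)=C$ proves the first claim.

For the second, put $y=C/\Theta\le1$. The first claim reads $\Theta\,(y-\ln(1+y))\le C'(1+\ln(1+y))$. Its left side is at least $\Theta y^2/6$, and its right side is at most $2C'$. ∎

For example, take $g(z)=z$ and $h(z)=0$. If one $\Theta$ served for all $\varepsilon$ in Theorem 12, we would get $1\le\Theta\ln(1+1/\Theta)$, which is false.

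## 7 Conclusion

We have characterized the pairs of latency curves of an instance and its transpose on finite horizons, up to approximation and a common stretching of time. The only condition is that both curves start from a common minimum. For a fixed horizon, Theorem 13 gives a further condition. Which pairs are attainable then? Which are attainable on the infinite horizon?

We have also shown that, on series-parallel networks with $n$ nodes, both Braess's ratio and the ratio between the social costs of the two directions have supremum exactly $n-1$. The rules of Lemma 3 give smaller bounds for many particular topologies. What is the exact ratio between the two directions for a given topology?

Finally, our construction uses very many nodes and widely separated time scales. How small can a network be that realizes a given pair of curves to a given accuracy?
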